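\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,physics,bbm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SWAP}{\operatorname{SWAP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Learning Hamiltonians from Late-Time Dynamics\\ in Polynomial Time}
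\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for learning a Hamiltonian $H$ of unknown structure typically use evolution times of order $1/\norm{H}$ or less, which shrink as the system grows. We consider a learner who has auxiliary qubits and chooses the duration of each noiseless forward evolution, but cannot choose it below an arbitrarily large threshold $\tau$.

For $n$-qubit Hamiltonians with a known bound $\norm{H}\le\Lambda$, and for $\tau\ge1/\Lambda$, we prove the following. (a) All non-identity Pauli coefficients of an arbitrary $H$ can be learned to accuracy $\varepsilon$ with $\Ot(n\Lambda^4/\varepsilon^4)$ queries and $\Ot(n^2\Lambda^4/\varepsilon^4)$ elementary operations. Neither count depends on $\tau$. (b) If $H$ has at most $M$ Pauli terms, of unknown location and any weight, then total evolution time $\Ot(M(\Lambda\tau)^2/\varepsilon)$ suffices after an initialization of polynomial cost that does not depend on $\varepsilon$. The running time is polynomial in $n$, $M$, $\Lambda\tau$, and $\Lambda/\varepsilon$. This resolves an open problem of Shin, Lee, and Oh. (c) If the $M$ candidate terms are known, the bound improves to $\Ot(\sqrt M\Lambda\tau/\varepsilon)$, which is worst-case optimal up to logarithmic factors for small $\varepsilon$ and $M\le2^n$. Our structure learning method also learns any specified row of the Pauli transfer matrix of an arbitrary channel in polynomial time, given queries on chosen inputs.
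\end{abstract}

\section{Introduction}

Most rigorous algorithms for learning a Hamiltonian from its dynamics use the expansion $e^{-iHt}=\id-iHt+\dots$, either directly or inside a product formula. Caro \cite{Car22} showed that this approach needs no structural assumptions. With a quantum memory, $\Ot(n\norm{H}^4/\varepsilon^4)$ evolutions determine all Pauli coefficients of an arbitrary $n$-qubit Hamiltonian to accuracy $\varepsilon$. Later work made the search for the large coefficients computationally efficient and, for sparse Hamiltonians, reached the Heisenberg limit of total evolution time proportional to $1/\varepsilon$ \cite{Zha25,HMG25,ST25,ACE25,ZG26}.

These algorithms use evolutions that become shorter as the norm or the number of terms grows. An experiment, however, has a shortest interval between two consecutive operations, and that interval does not decrease with the system size. For a bounded-degree Hamiltonian, locality keeps the dynamics tractable for a short constant time \cite{BLMT24}. For a general Hamiltonian of norm $n$, constant time is far outside the perturbative regime. Even if $H$ has only $n$ terms, every Pauli coefficient of $e^{-iH}$ can be exponentially small.

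Shin, Lee, and Oh \cite{SLO26} recently studied learning with a minimum evolution time $\tau$. For $M$-sparse Hamiltonians of norm at most one, their cost is exponential in $M$ for an arbitrary constant $\tau$, and quasi-polynomial for a particular constant. They leave polynomial cost as their main open problem. We address two questions:
\begin{center}
\textit{\textbf{(1)} Can an arbitrary Hamiltonian be learned in polynomial time\\ if only long evolutions are available?}\\[2pt]
\textit{\textbf{(2)} How much evolution time does this restriction cost at high precision?}
\end{center}

\subsection{Overview of the Results}

Write $H=\sum_{A\in\{0,1,2,3\}^n}\alpha(A)\sigma_A$, and suppose that a bound $\norm{H}\le\Lambda$ is known. The learner may apply $e^{-iHt}$ for any chosen $t\ge\tau$, interleaved with ideal gates and measurements. Inverse and controlled evolutions are not available. To \emph{learn $H$ to accuracy $\varepsilon$} means to output a list of estimates, with unlisted coefficients estimated as zero, such that every $\alpha(A)$ with $A\ne0^n$ is estimated to within $\varepsilon$. We assume $0<\varepsilon\le\Lambda$ throughout.

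Our first result answers Question (1) affirmatively.

\begin{theorem}[Arbitrary Hamiltonians from late-time dynamics]\label{thm:arbitrary}
For every $\tau\ge0$, there is a learner with minimum evolution time $\tau$ and $n$ auxiliary qubits that learns any $n$-qubit Hamiltonian with $\norm{H}\le\Lambda$ to accuracy $\varepsilon$, with probability at least $1-\delta$. It uses $\Ot(n\Lambda^4/\varepsilon^4)$ queries, each of duration $\tau+\Oh(\log(2\Lambda/\varepsilon)/\Lambda)$, and $\Ot(n^2\Lambda^4/\varepsilon^4)$ Clifford gates and classical operations. Here $\Ot$ hides factors polylogarithmic in $n$, $\Lambda/\varepsilon$, and $1/\delta$.
\end{theorem}

Thus the query bound of \cite{Car22} holds at arbitrarily late times, together with a polynomial running time for all $4^n-1$ coefficients. The learner does use durations that differ by multiples of $1/(2\Lambda)$. Some timing control on this scale is unavoidable (Remark~\ref{rem:timing}).

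Our second result attains the Heisenberg limit for sparse Hamiltonians, at every $\tau$.

\begin{theorem}[Heisenberg-limited learning from late-time dynamics]\label{thm:heisenberg}
Let $H$ be traceless, with $\norm{H}\le\Lambda$ and at most $M$ non-zero Pauli coefficients, and let $\lambda\coloneqq\Lambda\tau\ge1$. There is a learner with minimum evolution time $\tau$, using auxiliary qubits, that learns $H$ to accuracy $\varepsilon$ with probability at least $1-\delta$. Its running time is $\poly(n,M,\lambda,\Lambda/\varepsilon,\log(1/\delta))$ and its total evolution time is
\begin{enumerate}[(i)]
\item $\Ot(M\lambda^2/\varepsilon)+T_0$ if nothing is known about the location of the terms;
\item $\Ot(\sqrt M\lambda/\varepsilon)+T_0$ if a list of $M$ Pauli strings containing all terms is given.
\end{enumerate}
Here $T_0=\Ot(n(M\lambda)^{12}\tau)$, and $\Ot$ hides factors polylogarithmic in $n$, $M$, $\lambda$, and $1/\delta$, but no dependence on $\varepsilon$.
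\end{theorem}

A threshold below $1/\Lambda$ can simply be raised to $1/\Lambda$. For $M=\poly(n)$, $\Lambda=1$, and any constant $\tau$, part (i) gives total evolution time $\poly(n)/\varepsilon$ and running time $\poly(n,1/\varepsilon)$, as asked for in \cite{SLO26}. The same conclusion holds when $\Lambda$ and $\tau$ are both polynomially large. Part (ii) covers all $k$-local Hamiltonians with constant $k$, on any interaction graph. Its leading term cannot be improved in general.

\begin{theorem}[The cost of a minimum evolution time]\label{thm:lower}
Let $2\le M\le2^n$ and $\varepsilon\le\Lambda/(4\sqrt M)$. There is a list of at most $M$ Pauli strings with the following property. Any learner with minimum evolution time $\tau$ that learns every Hamiltonian of norm at most $\Lambda$ supported on this list to accuracy $\varepsilon$, with probability at least $2/3$, has total evolution time $\Omega(\sqrt M\Lambda\tau/\varepsilon)$.
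\end{theorem}

This answers Question (2) for known terms. For $2\le M\le2^n$ and $\varepsilon\le\Lambda/(n(M\lambda)^{12})$, the optimal worst-case evolution time is $\tilde\Theta(\sqrt M\Lambda\tau/\varepsilon)$, and a polynomial-time algorithm attains it.

The search procedure behind Theorem~\ref{thm:arbitrary} also applies to general quantum processes.

\begin{theorem}[Rows of the Pauli transfer matrix]\label{thm:rows}
Let $\mathcal N$ be an arbitrary $n$-qubit channel that can be queried on chosen entangled inputs, and let $O$ be a specified observable with $\norm{O}\le1$. For $0<\varepsilon\le1$, all $4^n$ numbers $2^{-n}\tr[O\mathcal N(\sigma_B)]$ can be estimated to accuracy $\varepsilon$, in list form and with probability at least $1-\delta$, using $\Ot(n/\varepsilon^4)$ queries and measurements of $O$ and $\Ot(n^2/\varepsilon^4)$ further operations. Here $\Ot$ hides factors polylogarithmic in $n$, $1/\varepsilon$, and $1/\delta$.
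\end{theorem}

For $O=\sigma_A$, these numbers form row $A$ of the Pauli transfer matrix of $\mathcal N$.

\subsection{Techniques and Proof Overview}

\paragraph{Cancelling the long evolution}
The swap operator commutes with $U\otimes U$ for every unitary $U$. If two registers evolve for times $\tau+t$ and $\tau$, a subsequent swap test therefore sees only $e^{-iHt}$. It returns a single bit, whereas short-time algorithms find unknown terms by sampling whole Pauli strings.

We compensate by choosing the input. If the two registers start in the Bell state labelled by $C$, then the mean of the bit is, up to known signs, the Fourier transform at $C$ of the squared moduli of the Pauli coefficients of $e^{-iHt}$. We thus have noisy membership queries to a function of Fourier $\ell_1$-norm one, and a Goldreich--Levin algorithm locates its large coefficients. A second round of swap tests recovers their phases, and finite differences give the coefficients of $H$.

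\paragraph{Differentiating with respect to the duration}
Once an estimate $H_0$ satisfies $\norm{H-H_0}\ll1/\tau$, simulating $H_0$ almost undoes a long evolution. The remaining unitary is close to the identity and can be amplified by repetition. Its generator need not be sparse, and we neither reconstruct nor invert it. We estimate individual Pauli coefficients of the generator for several nearby durations. Their derivatives with respect to the duration approximate the coefficients of $H-H_0$. For known terms, we estimate all $M$ coefficients jointly by quantum gradient estimation, with a phase oracle built from forward queries and the Zeno effect.

\paragraph{Lower bound}
We use Hamiltonians with the same spectrum and slightly different eigenvectors. Their evolutions remain close at all times, so a long query distinguishes them no better than a query of duration of order $1/\Lambda$ can. An adversary argument bounds the number of queries, and each query costs at least $\tau$.

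\subsection{Related Work}

\paragraph{Hamiltonian learning from short times}
Derivative estimation by polynomial interpolation appears in \cite{SMD24,GCC24,Car22}, among others. Heisenberg-limited many-body learning began with \cite{HTFS23} and was extended to unknown structure in \cite{BLMT24,Zha25,HMG25}. For $M$ unknown terms, \cite{ST25,ACE25} achieve total evolution time $\Ot(M/\varepsilon)$, which the leading term of Theorem~\ref{thm:heisenberg}(i) recovers at $\tau=1/\Lambda$. For arbitrary Hamiltonians, Zhou and Gong \cite{ZG26} give an efficient ancilla-free algorithm with total evolution time $\Oh(\Lambda\varepsilon^{-2}\log(\Lambda/\varepsilon))$. When short times are available, their algorithm is cheaper than that of Theorem~\ref{thm:arbitrary}.

\paragraph{Hamiltonian learning from long times}
The closest work is \cite{SLO26}, which addresses a question from \cite{BLMT24}. From it we take the idea of learning the generator of $e^{iH_0\tau}e^{-iH\tau}$ through integer powers. There the generator is approximated by a sparse operator in order to invert it, which causes the superpolynomial costs. Another approach identifies a local Hamiltonian as a conserved quantity \cite{LZH20}. For broad random ensembles, \cite{CCH26} proves that this recovers $H$ up to scale from a single long time. That access model is weaker than ours, whereas our guarantees hold in the worst case, include the scale, and need no search space to be given.

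\paragraph{Fourier search and gradient estimation}
The classical search procedure that we use is a hashing variant of the Goldreich--Levin algorithm \cite{GL89,KM93}. Related procedures have been applied to quantum Boolean functions \cite{MO10}, Pauli channels \cite{HYF21,FO21}, and short-time Hamiltonian dynamics \cite{YSHY23}. Performing a swap test by Bell measurements is standard \cite{GC13}. Our contribution here is to obtain the required Fourier queries from late-time dynamics and from general channels. Gradient estimation is due to Jordan \cite{Jor05}. Its use for estimating $M$ expectation values at cost $\sqrt M$, including the concentration of random linear combinations of observables, comes from \cite{HWM22,ACGN23}. Those algorithms use an inverse oracle.

\paragraph{Pauli transfer matrix learning}
Caro \cite{Car22} learns the entire Pauli transfer matrix from $\Oh(n/\varepsilon^4)$ Choi states, with a running time proportional to the number of requested entries. Theorem~\ref{thm:rows} uses chosen inputs to locate the large entries of a row without examining them one by one.

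\subsection{Summary and Directions for Future Work}

With auxiliary qubits and ideal gates, short evolutions are needed neither for polynomial-time learning of Hamiltonians of polynomial norm nor for Heisenberg-limited learning of sparse ones. Several questions remain open.
\begin{itemize}
\item For unknown terms, our leading term is $\Ot(M\lambda^2/\varepsilon)$, while the lower bound is $\Omega(\sqrt M\lambda/\varepsilon)$. Can a polynomial-time algorithm close this gap?
\item We have not optimized the initialization cost $T_0$. Does the optimal rate extend to moderate precision?
\item Can sparse Hamiltonians be learned in polynomial running time without auxiliary qubits when $\Lambda\tau$ is polynomially large? How much decoherence can late-time learning tolerate?
\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes the model and collects tools. Section~\ref{sec:reduction} reduces learning a generator to two tasks about its evolution. Section~\ref{sec:bell} proves Theorems~\ref{thm:arbitrary} and~\ref{thm:rows}, Section~\ref{sec:heisenberg} proves Theorem~\ref{thm:heisenberg}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:proofs} contains the proofs of two classical lemmas.

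\section{Preliminaries}\label{sec:prelim}

\subsection{Pauli Coefficients and Bell States}

Let $d=2^n$. The Pauli coefficients of an operator $F$ are $\widehat F(A)=\tr[\sigma_AF]/d$. They satisfy $|\widehat F(A)|\le\norm{F}$ and $\sum_A|\widehat F(A)|^2=\tr[F^\dagger F]/d$, where $\norm{\cdot}$ is the operator norm. We identify Pauli labels with $\mathbb F_2^{2n}$, write $0$ for the identity label, and use the non-degenerate bilinear form defined by $\sigma_A\sigma_C=(-1)^{\langle A,C\rangle}\sigma_C\sigma_A$. The sign $s_A$ is defined by $\sigma_A^\top=s_A\sigma_A$.

Let $\ket{\Omega}=d^{-1/2}\sum_i\ket{ii}$ and $\ket{\Omega_C}=(\sigma_C\otimes\id)\ket{\Omega}$. These Bell states form an orthonormal basis. Preparing one of them, or measuring in this basis, takes $\Oh(n)$ Clifford gates.

\begin{lemma}\label{lem:bell}
We have $\SWAP\ket{\Omega_C}=s_C\ket{\Omega_C}$ and, for all operators $F$ and $G$,
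\begin{equation}\label{eq:bell}
\bra{\Omega_C}F\otimes G\ket{\Omega_C}=\sum_A(-1)^{\langle A,C\rangle}s_A\,\widehat F(A)\,\widehat G(A).
\end{equation}
\end{lemma}
\begin{proof}
The identity $(\id\otimes G)\ket{\Omega}=(G^\top\otimes\id)\ket{\Omega}$ gives the first claim. It also gives
\[
\bra{\Omega_C}\sigma_A\otimes\sigma_B\ket{\Omega_C}=\tfrac1d\tr[\sigma_C\sigma_A\sigma_C\sigma_B^\top]=\delta_{A,B}(-1)^{\langle A,C\rangle}s_A,
\]
and \eqref{eq:bell} follows by bilinearity.
\end{proof}

\subsection{Learning With a Minimum Evolution Time}

\begin{definition}[Minimum evolution time, cf.\ \cite{SLO26}]
A learner with minimum evolution time $\tau$ is a quantum algorithm whose only access to $H$ is through queries. A query applies $U(t)=e^{-iHt}$ to an $n$-qubit register, for a duration $t\ge\tau$ chosen by the learner. Between queries, $H$ does not act, and the learner may apply gates and measurements to all qubits. The total evolution time is the largest sum of query durations in any run. The running time counts queries, gates, and classical arithmetic operations.
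\end{definition}

Evolving two registers counts as two queries. They can be made one after the other on a single device, with the other register held in a quantum memory.

\subsection{Auxiliary Results}

The next two lemmas are standard in substance. We prove the versions that we need in Appendix~\ref{app:proofs}.

\begin{lemma}[Central differences]\label{lem:diff}
For $1\le j\le J$, let $c_j=\frac{(-1)^{j+1}(J!)^2}{j\,(J-j)!\,(J+j)!}$. Then $|c_j|\le1$, and for every $h>0$ and every smooth real function $f$,
\[
\Big|f'(0)-\frac1h\sum_{j=1}^Jc_j\big(f(jh)-f(-jh)\big)\Big|\le\Big(\frac h2\Big)^{2J}\max_{|t|\le Jh}|f^{(2J+1)}(t)|.
\]
\end{lemma}

\begin{lemma}[Fourier search with noisy queries]\label{lem:search}
Let $g(C)=\sum_A(-1)^{\langle A,C\rangle}a(A)$, with real coefficients satisfying $\sum_A|a(A)|\le1$. Suppose that each query at $C$ returns an independent random variable in $[-1,1]$ with mean $g(C)$. For $0<\theta\le1$, one can compute a list of $\Ot(1/\theta)$ labels that, with probability at least $1-\delta$, contains every $A$ with $|a(A)|\ge\theta$. This takes $\Ot(n/\theta^2)$ queries and $\Ot(n^2/\theta^2)$ operations, where $\Ot$ hides factors polylogarithmic in $n$, $1/\theta$, and $1/\delta$.
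\end{lemma}

We also use three published results.
\begin{enumerate}[(F1)]
\item \emph{Classical shadows} \cite{HKP20}. The fidelities of an unknown state with $L$ given stabilizer states can all be estimated to accuracy $\zeta$, with probability at least $1-\delta$, from $\Oh(\log(2L/\delta)/\zeta^2)$ copies and in polynomial time.
\item \emph{Hamiltonian simulation} \cite{BCCKS15}. If $G$ is a known real combination of $L$ Pauli strings on $m$ qubits, with coefficients bounded by $b$, then $e^{-iGt}$ can be implemented to error $\xi$ with $\poly(m,L,b|t|,\log(1/\xi))$ gates. We treat these unitaries as exact, since taking $\xi$ well below $\delta$ divided by their number has a negligible effect on the output.
\item \emph{Phase estimation} \cite[Section 5.2.1]{NC00}. Measuring $q^{-1/2}\sum_{k=0}^{q-1}e^{2\pi ikx/q}\ket{k}$ in the Fourier basis, for $q$ a power of two and $x\in\mathbb R$, gives an integer within $7$ of $x$ modulo $q$ with probability at least $9/10$.
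\end{enumerate}

Finally, by \emph{thresholding} we mean the following step. Given estimates of real numbers to accuracy $\eta/2$, replace every estimate of magnitude at most $\eta/2$ by zero. The new estimates have accuracy $\eta$, and they vanish wherever the true numbers vanish.

\section{Recovering a Generator From Large Coefficients and Overlaps}\label{sec:reduction}

For $A\ne0$, let $V_A^\pm=(\id\pm i\sigma_A)/\sqrt2$. These are Clifford unitaries with $\Oh(n)$ gates.

\begin{proposition}\label{prop:reduction}
Let $G$ be Hermitian with $\norm{G}\le b$. Let $0<\gamma\le b$ and $0<h\le1/(2b)$, and set
\[
J=\lceil\log_4(8b/\gamma)\rceil,\qquad\zeta=\frac{\gamma h}{8J},\qquad u_A(t)=\tfrac1d\tr[\sigma_Ae^{-iGt}].
\]
Suppose that we are given
\begin{enumerate}[(a)]
\item a list $\mathcal L$ containing every $A\ne0$ with $|u_A(jh)|\ge\zeta$ for some $1\le j\le J$, and
\item $\zeta$-accurate estimates of $p_A^\pm(jh)$ for all non-zero $A\in\mathcal L$ and $1\le j\le J$, where $p_A^\pm(t)=\big|\tfrac1d\tr[e^{-iGt}V_A^\pm]\big|^2$.
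\end{enumerate}
Then $\Oh(J|\mathcal L|+J)$ arithmetic operations suffice to learn $G$ to accuracy $\gamma$.
\end{proposition}
\begin{proof}
Fix $A\ne0$. Since $p_A^\pm=|u_0\pm iu_A|^2/2$, we can define
\[
g_A=-\im u_A,\qquad f_A=\tfrac12(p_A^+-p_A^-)=-\im(\overline{u_0}\,u_A).
\]
Both functions are odd, because $u_B(-t)=\overline{u_B(t)}$ for every $B$. Both have derivative $\widehat G(A)$ at zero, because $u_0(0)=1$, $u_A(0)=0$, and $u_A'(0)=-i\widehat G(A)$. As $|u_B^{(k)}|\le b^k$, the product rule bounds their $k$th derivatives by $(2b)^k$. For $f\in\{g_A,f_A\}$, Lemma~\ref{lem:diff} gives
\begin{equation}\label{eq:odd}
\Big|\widehat G(A)-\frac2h\sum_{j=1}^Jc_jf(jh)\Big|\le2b\,(hb)^{2J}\le2b\,4^{-J}\le\frac\gamma4.
\end{equation}
Changing each value $f(jh)$ by at most $\zeta$ changes the finite difference by at most $2J\zeta/h=\gamma/4$. If $A\notin\mathcal L$, then \eqref{eq:odd} with $f=g_A$ shows that $|\widehat G(A)|\le\gamma/2$, so zero is a valid estimate. If $A\in\mathcal L$, we use \eqref{eq:odd} with $f=f_A$ and the estimates from (b).
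\end{proof}

\section{Polynomial-Time Learning From Chosen Bell Inputs}\label{sec:bell}

\subsection{Arbitrary Hamiltonians}

Given a label $C$, a known unitary $V$, and a time $t\ge0$, the \emph{swap experiment} proceeds as follows.
\begin{enumerate}
\item Prepare $(V\otimes\id)\ket{\Omega_C}$.
\item Evolve the first register for time $\tau+t$ and the second for time $\tau$.
\item Measure in the Bell basis. On outcome $D$, output $s_Cs_D$.
\end{enumerate}

\begin{lemma}\label{lem:swap}
Let $F=U(t)V$. The output of the swap experiment has mean
\begin{equation}\label{eq:swap}
\sum_A(-1)^{\langle A,C\rangle}s_A\,|\widehat F(A)|^2 .
\end{equation}
If $C$ is uniformly random, the mean is $|\tr[F]/d|^2$. Neither quantity depends on $\tau$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bell}, $s_D$ is the outcome of measuring $\SWAP$. Put $P=U(\tau+t)V$ and $Q=U(\tau)$, so that $Q^\dagger P=F$. Then
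\[
(P\otimes Q)^\dagger\,\SWAP\,(P\otimes Q)=\SWAP\,(Q^\dagger P\otimes P^\dagger Q)=\SWAP\,(F\otimes F^\dagger).
\]
Since $\bra{\Omega_C}\SWAP=s_C\bra{\Omega_C}$, the output has mean $\bra{\Omega_C}F\otimes F^\dagger\ket{\Omega_C}$. Now apply \eqref{eq:bell}. Averaging over $C$ leaves only the term $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
We supply the data for Proposition~\ref{prop:reduction} with $G=H$, $b=\Lambda$, $\gamma=\varepsilon$, and $h=1/(2\Lambda)$. Thus $J=\Oh(\log(2\Lambda/\varepsilon))$ and $\zeta=\varepsilon/(16\Lambda J)$.

For (a), fix $j$ and take $V=\id$ and $t=jh$. By Lemma~\ref{lem:swap}, the swap experiment is a noisy query to a function with Fourier coefficients $s_A|u_A(jh)|^2$. Their absolute values sum to one, because $U(jh)$ is unitary. Apply Lemma~\ref{lem:search} with $\theta=\zeta^2$ and failure probability $\delta/(2J)$, and let $\mathcal L$ be the union of the $J$ lists. This uses $\Ot(n/\zeta^4)$ experiments, and $|\mathcal L|=\Ot(1/\zeta^2)$.

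For (b), take $V=V_A^\pm$, $t=jh$, and a fresh uniformly random $C$ in each experiment. The output has mean $p_A^\pm(jh)$. By Hoeffding's inequality, $\Oh(\zeta^{-2}\log(2J|\mathcal L|/\delta))$ repetitions for each choice of $A$, $j$, and sign make all estimates $\zeta$-accurate with probability at least $1-\delta/2$. This uses $\Ot(1/\zeta^4)$ experiments in total.

Each experiment acts on $2n$ qubits and uses two queries and $\Oh(n)$ Clifford gates. The classical cost is $\Ot(n^2/\zeta^4)$.
\end{proof}

\begin{remark}\label{rem:timing}
If all durations were multiples of some $t_*\ge\pi/\Lambda$, then the single-qubit Hamiltonians $0$ and $(\pi/t_*)\sigma_3$ would generate the same channels, and learning would be impossible. On the other hand, Theorem~\ref{thm:arbitrary} needs only the two unitaries $U(\tau)$ and $U(\tau+h)$. Applying each of them $j$ times produces the offset $jh$, at a logarithmic overhead.
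\end{remark}

\begin{remark}
Lemma~\ref{lem:swap} is unchanged if the same unknown unitary acts on both registers after the evolutions. In particular, the common duration $\tau$ may be unknown and may vary between experiments.
\end{remark}

\subsection{Arbitrary Channels}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $F=\mathcal N^\dagger(O)$. Then $F$ is Hermitian, $\norm{F}\le1$, and $\widehat F(B)=\tr[O\mathcal N(\sigma_B)]/d$. Apply $\mathcal N\otimes\mathcal N$ to $\ket{\Omega_C}$, measure $O$ on both outputs, and multiply the outcomes. By \eqref{eq:bell}, the product has mean
\[
\bra{\Omega_C}F\otimes F\ket{\Omega_C}=\sum_B(-1)^{\langle B,C\rangle}s_B\,\widehat F(B)^2,
\]
and $\sum_B\widehat F(B)^2\le1$. Lemma~\ref{lem:search} with $\theta=\varepsilon^2$ gives a list of $\Ot(1/\varepsilon^2)$ labels containing every $B$ with $|\widehat F(B)|\ge\varepsilon$.

For each listed $B$, input a uniformly random element of a product eigenbasis of $\sigma_B$, measure $O$ on the output, and multiply the outcome by the input eigenvalue. The result has mean $\widehat F(B)$, so $\Ot(1/\varepsilon^2)$ repetitions per label suffice.
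\end{proof}

This makes the prediction task for sparse channels in \cite{Car22} time-efficient, provided that inputs can be chosen and the observable is specified in advance.

\begin{corollary}
Suppose in addition that the Pauli transfer matrix of $\mathcal N$ has at most $s$ non-zero entries. With $\Ot(ns^4/\varepsilon^4)$ queries and measurements of $O$, and polynomially many further operations, one can find with high probability an $s$-sparse operator $F_0$ such that $|\tr[F_0\rho]-\tr[O\mathcal N(\rho)]|\le\varepsilon$ for every state $\rho$.
\end{corollary}
\begin{proof}
At most $s$ labels $B$ have $\mathcal N(\sigma_B)\ne0$, so $F=\mathcal N^\dagger(O)$ is $s$-sparse. Theorem~\ref{thm:rows} with accuracy $\varepsilon/(2s)$, followed by thresholding, gives $\norm{F-F_0}\le\varepsilon$.
\end{proof}

\begin{remark}
Listing the large entries of all rows together is at least as hard as learning parity with noise. A channel that discards its input and outputs one noisy parity sample has only two non-zero transfer matrix entries, and the position of the non-trivial one reveals the secret parity.
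\end{remark}

\section{Heisenberg-Limited Learning With a Minimum Evolution Time}\label{sec:heisenberg}

\subsection{Unitaries Close to the Identity}

In this subsection we can apply $W=e^{-iK}$, but not its inverse. The generator $K$ is Hermitian with $\norm{K}\le\beta$ and need not be sparse. The target accuracy is $\gamma\le\beta$, and we put $R=\beta/\gamma$. The first lemma is the familiar combination of Bell sampling and shadow estimation, restricted to integer times.

\begin{lemma}\label{lem:unknown}
If $\beta\le1/2$, then $K$ can be learned to accuracy $\gamma$, with probability at least $1-\delta$, using $(R/\gamma)\polylog(2R/\delta)$ applications of $W$ and time $\poly(n,1/\gamma,\log(1/\delta))$.
\end{lemma}
\begin{proof}
Use Proposition~\ref{prop:reduction} with $G=K$, $b=\beta$, and the integer $h=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$. Then $J=\Oh(\log(2R))$ and $\zeta\ge1/(32RJ)$. A copy of $\ket{\phi_j}=(W^{jh}\otimes\id)\ket{\Omega}$ costs at most $J/(2\beta)$ applications of $W$.

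Measuring $\ket{\phi_j}$ in the Bell basis gives $A$ with probability $|u_A(jh)|^2$. At most $\zeta^{-2}$ labels have probability $\zeta^2$ or more, so $\Oh(\zeta^{-2}\log(2J/(\zeta\delta)))$ samples for each $j$ provide the list in (a). The number $p_A^\pm(jh)$ is the fidelity of $\ket{\phi_j}$ with the stabilizer state $(V_A^\mp\otimes\id)\ket{\Omega}$, so (F1) provides (b). We use $R^2\polylog(2R/\delta)$ copies in total, and $R^2/\beta=R/\gamma$.
\end{proof}

If only $M$ specified coefficients are wanted and $\beta$ is small enough, the factor $R$ can be replaced by $\sqrt M$.

\begin{lemma}\label{lem:known}
There is a constant $c_*>0$ with the following property. Let $A_1,\dots,A_M$ be distinct non-zero labels, and suppose that
\begin{equation}\label{eq:small}
\beta\,R\sqrt M\log^{3/2}(2MR)\le c_* .
\end{equation}
Then all $\widehat K(A_a)$ can be estimated to accuracy $\gamma$, with probability at least $1-\delta$, using $(\sqrt M/\gamma)\polylog(2MR/\delta)$ applications of $W$ and time $\poly(n,M,1/\gamma,\log(1/\delta))$.
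\end{lemma}
\begin{proof}
Let $N=44/\gamma$, and let $q$ be the least power of two with $q\ge32R$. Use $M$ registers of dimension $q$, in which $\ket{k}$ represents the number $(k+\frac12)/q-\frac12$. Start them in the uniform superposition over all $z=(z_1,\dots,z_M)$. We will approximately prepare
\begin{equation}\label{eq:ideal}
\ket{\Psi}=q^{-M/2}\sum_z\exp\Big(-iN\sum_{a=1}^Mz_a\widehat K(A_a)\Big)\ket{z}.
\end{equation}
Up to a global phase, this is a product of states of the form in (F3), with $x_a=-N\widehat K(A_a)/(2\pi)$. We have $|x_a|+7<q/2$ and $14\pi/N<\gamma$. Hence, for each $a$, a Fourier measurement of $\ket{\Psi}$ determines $\widehat K(A_a)$ to accuracy $\gamma$ with probability at least $9/10$.

Write $B_z=\sum_az_a\sigma_{A_a}$ and $K^\circ=K-\widehat K(0)\id$. The sum over $a$ in \eqref{eq:ideal} equals $\tr[K^\circ B_z]/d$, and $\tr[(K^\circ)^2]/d\le\beta^2$.

\emph{Step 1: Expanding $B_z$ in sines.} For uniformly random $z$, the coordinates are independent, symmetric, and bounded by one. When we expand $B_z^{2p}$, only index sequences in which every index occurs an even number of times have non-zero expectation. There are at most $(2p-1)!!\,M^p\le(pM)^p$ of them, and so
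\[
\E_z\,\tfrac1d\tr[B_z^{2p}]\le(pM)^p .
\]
Let $h=((2J+1)M)^{-1/2}$, with $J$ to be chosen, and define
\[
E_z=B_z-\frac2h\sum_{j=1}^Jc_j\sin(jhB_z).
\]
Apply Lemma~\ref{lem:diff} to $t\mapsto\sin(tx)$ for each eigenvalue $x$ of $B_z$. The corresponding eigenvalue of $E_z$ has magnitude at most $(h/2)^{2J}|x|^{2J+1}$. The moment bound with $p=2J+1$ gives
\[
\E_z\,\tfrac1d\tr[E_z^2]\le16^{-J}(2J+1)M .
\]
Since $N\beta=44R$, the Cauchy--Schwarz inequality allows us to choose $J=\Oh(\log(2MR))$ such that
\begin{equation}\label{eq:rms}
\Big(\E_z\big|\tfrac Nd\tr[K^\circ E_z]\big|^2\Big)^{1/2}\le44R\cdot4^{-J}\sqrt{(2J+1)M}\le\frac1{100}.
\end{equation}

\emph{Step 2: A phase from one forward query.} Fix $\theta\in\mathbb R$. Starting from work qubits in $\ket{0}$, prepare two copies of $\ket{\Omega}$ and keep one further qubit as a flag. Call the first halves of the two copies $\mathrm{sys}$ and $\mathrm{aux}$. Controlled on $z$, apply
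\[
\exp\Big(-i\sigma_2\otimes\big(\tfrac\pi4\id+\tfrac\theta2B_z\big)\Big)
\]
to the flag and $\mathrm{sys}$. Then swap $\mathrm{sys}$ and $\mathrm{aux}$ if the flag is $0$. Denote the resulting state of the work qubits by $\ket{\psi_z}$. This preparation is efficient by (F2), because each $z_a$ is a linear combination of $\sigma_3$ operators on the qubits of its register.

By the identity $\sin^2(\pi/4+x/2)=(1+\sin x)/2$, the branch with flag $1$ contributes $(\id+\sin(\theta B_z))/(2d)$ to the marginal on $\mathrm{sys}$. The other branch contributes a multiple of the identity. With $K$ acting on $\mathrm{sys}$, we obtain
\[
\kappa_z\coloneqq\bra{\psi_z}K\ket{\psi_z}=\widehat K(0)+\frac1{2d}\tr[K^\circ\sin(\theta B_z)].
\]
A \emph{$\theta$-step} prepares $\ket{\psi_z}$, applies $W$ to $\mathrm{sys}$, undoes the preparation, and measures and resets the work qubits. It passes if all outcomes are zero. The operator induced on the $z$ registers by a pass is diagonal, with entries $\bra{\psi_z}W\ket{\psi_z}$. Both this number and $e^{-i\kappa_z}$ are within $\beta^2/2$ of $1-i\kappa_z$, so
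\begin{equation}\label{eq:zeno}
\big|\bra{\psi_z}W\ket{\psi_z}-e^{-i\kappa_z}\big|\le\beta^2 .
\end{equation}

\emph{Step 3: Accumulating the phases.} For each $j$, perform $\lfloor4N|c_j|/h\rfloor$ steps with $\theta=\operatorname{sign}(c_j)\,jh$. The number of steps is at most
\[
Q=\frac{4NJ}{h}=\Oh\big(J^{3/2}\sqrt M/\gamma\big).
\]
If $c_*$ is small enough, then \eqref{eq:small} gives $Q\beta^2\le1/100$. This also implies $J\beta\le1/100$. Up to a constant independent of $z$, the sum of the phases $\kappa_z$ over all steps is $\frac Nd\tr[K^\circ(B_z-E_z)]$ plus a rounding error of at most $J\beta/2$.

Consider the unnormalized state of the $z$ registers when all steps pass. The errors in \eqref{eq:zeno} add, because all factors have modulus at most one. Together with \eqref{eq:rms}, this shows that the state is within distance
\[
Q\beta^2+\frac{J\beta}{2}+\frac1{100}\le\frac3{100}
\]
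of $\ket{\Psi}$, up to a global phase. For each fixed $a$, the probability that all steps pass and the estimate of $\widehat K(A_a)$ is accurate is therefore at least $(\sqrt{0.9}-0.03)^2>3/4$. Repeat the whole procedure $\Oh(\log(2M/\delta))$ times and take the median for each $a$.
\end{proof}

\subsection{Refining a Hamiltonian Estimate}

Let $H$ be as in Theorem~\ref{thm:heisenberg}. Call $H_0$ an \emph{$\eta$-estimate} if its Pauli support is contained in that of $H$ and its coefficients are $\eta$-accurate. In that case $\Delta=H-H_0$ satisfies $\norm{\Delta}\le M\eta$. For the rest of this section, set
\[
h=\frac1{3\Lambda},\qquad J=\lceil\log_4(32M)\rceil,\qquad t_0=\tau+Jh,\qquad t_1=\tau+2Jh\le(J+1)\tau,
\]
and
\[
\beta=2M\eta t_1,\qquad\gamma=\frac{\eta h}{32J},\qquad R=\frac\beta\gamma\le192J(J+1)M\lambda .
\]
Note that $R$ does not depend on $\eta$. For $|v|\le Jh$, the unitary
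\[
W(v)=e^{iH_0t_0}\,U(t_0+v)\,e^{iH_0v}
\]
can be implemented with one query, whose duration lies in $[\tau,t_1]$.

\begin{lemma}\label{lem:refine}
Let $H_0$ be an $\eta$-estimate, and suppose that
\begin{equation}\label{eq:conditions}
M\eta\le\Lambda,\qquad M\beta\le\tfrac18,\qquad\beta^2R\le6 .
\end{equation}
Then $W(v)=e^{-iK_v}$ with $\norm{K_v}\le\beta$. For each $A\ne0$, estimates of $\widehat{K_v}(A)$ to accuracy $\gamma$ at the points $v=\pm h,\dots,\pm Jh$ yield an estimate of $\widehat\Delta(A)$ to accuracy $\eta/4$.
\end{lemma}
\begin{proof}
By Duhamel's formula,
\[
\norm{W(v)-\id}=\norm{e^{-iH(t_0+v)}-e^{-iH_0(t_0+v)}}\le M\eta t_1=\beta/2 .
\]
Choosing the eigenvalues of $K_v$ in $[-\pi,\pi]$ gives $\norm{K_v}\le\frac\pi2\norm{W(v)-\id}\le\beta$. Let $y(v)=-\frac1d\im\tr[\sigma_AW(v)]$, which is the coefficient of $\sigma_A$ in $\sin K_v$. Then
\begin{equation}\label{eq:sine}
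|y(v)-\widehat{K_v}(A)|\le\beta^3/6\le\gamma .
\end{equation}
Next, $W(v)=W(0)e^{-iHv}e^{iH_0v}$, and hence
\begin{equation}\label{eq:derivative}
W'(v)=-iW(0)\,e^{-iHv}\Delta\,e^{iH_0v}.
\end{equation}
It follows that $y'(0)=\frac1d\re\tr[\sigma_AW(0)\Delta]$, so
\[
|y'(0)-\widehat\Delta(A)|\le\norm{W(0)-\id}\norm{\Delta}\le\beta M\eta/2\le\eta/16 .
\]
Since $\norm{H}+\norm{H_0}\le3\Lambda$, differentiating \eqref{eq:derivative} gives $|y^{(2J+1)}|\le(3\Lambda)^{2J}M\eta$. The error in Lemma~\ref{lem:diff} is therefore at most $4^{-J}M\eta\le\eta/32$.

By \eqref{eq:sine}, the given estimates are within $2\gamma$ of the values $y(\pm jh)$. Using them in the finite difference adds an error of at most $4J\gamma/h=\eta/8$. The three errors sum to less than $\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heisenberg}]
Let $\eta_0=c\Lambda/(M\lambda)^3$ for a small universal constant $c>0$. For every $\eta\le\eta_0$,
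\[
\beta\le\frac{2c(J+1)}{(M\lambda)^2},\qquad\beta R\sqrt M\le\frac{384\,c\,J(J+1)^2}{\sqrt M\,\lambda}.
\]
Both $J$ and $\log(2MR)$ are $\Oh(\log(2M\lambda))$. We can therefore fix $c$ so that \eqref{eq:small} and \eqref{eq:conditions} hold for all $\eta\le\eta_0$.

First run the algorithm of Theorem~\ref{thm:arbitrary} with accuracy $\eta_0/2$ and failure probability $\delta/2$, and threshold its output. This gives an $\eta_0$-estimate, at a total evolution time of $T_0=\Ot(n(M\lambda)^{12}\tau)$.

Now suppose that we hold an $\eta$-estimate $H_0$ with $\eta\le\eta_0$. To each of the $2J$ unitaries $W(\pm jh)$, apply Lemma~\ref{lem:unknown} in case (i) and Lemma~\ref{lem:known} in case (ii). Lemma~\ref{lem:refine} then gives every coefficient of $\Delta$ to accuracy $\eta/4$. In case (i), only polynomially many of these estimates are non-zero. In case (ii), the coefficients outside the given list are known to vanish. Adding the estimates to $H_0$ and thresholding yields an $(\eta/2)$-estimate.

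Since $1/\gamma=\Ot(\Lambda/\eta)$, $t_1=\Ot(\tau)$, and $R=\Ot(M\lambda)$, this round takes evolution time
\[
\Ot\Big(\frac{Rt_1}{\gamma}\Big)=\Ot\Big(\frac{M\lambda^2}{\eta}\Big)\ \text{ in case (i)},\qquad
\Ot\Big(\frac{\sqrt M\,t_1}{\gamma}\Big)=\Ot\Big(\frac{\sqrt M\lambda}{\eta}\Big)\ \text{ in case (ii)}.
\]
Repeat until $\eta\le\varepsilon$. Number the rounds $\ell=1,2,\dots$ backwards from the last, and give round $\ell$ failure probability $2^{-\ell-1}\delta$. The total failure probability is at most $\delta$. Round $\ell$ starts with $\eta>2^{\ell-1}\varepsilon$, and
\[
\sum_{\ell\ge1}\frac{\polylog(2^{\ell+1}/\delta)}{2^{\ell-1}\varepsilon}\le\frac{\polylog(2/\delta)}{\varepsilon},
\]
which proves the bounds on the evolution time. We abort if an estimate ever has more than $M$ terms or a coefficient of magnitude above $2\Lambda$, which cannot happen in a successful run. By (F2), each use of $W(v)$ then takes polynomially many gates, and the running time follows.
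\end{proof}

\section{A Matching Lower Bound for Known Terms}\label{sec:lower}

The proof uses the adversary method of \cite{Amb02}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\tau>0$. Let $m$ be the largest power of two with $m\le M-1$. Then $m\ge M/2$ and $1+\log_2m\le n$. Define $\theta\in(0,\pi/2]$ by $\sin\theta=4\varepsilon\sqrt m/\Lambda$. For $x\in\{\pm1\}^m$, let
\[
H_x=\Lambda\sum_{a=1}^m(\cos\theta\,\sigma_3+x_a\sin\theta\,\sigma_1)\otimes\ketbra{a}{a},
\]
acting as the identity on any remaining qubits. Every $H_x$ is traceless and has norm $\Lambda$. All are supported on the same $m+1$ Pauli strings, namely $\sigma_3\otimes\id$ and $\sigma_1\otimes\sigma_B$ for $B\in\{0,3\}^{\log_2m}$.

The coefficients of the strings $\sigma_1\otimes\sigma_B$ are $\Lambda\sin\theta$ times the Walsh--Fourier coefficients of $x$. By Parseval's identity, $\varepsilon$-accurate estimates determine a vector $\tilde x$ with
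\[
\frac1m\sum_a(\tilde x_a-x_a)^2\le\frac{m\varepsilon^2}{\Lambda^2\sin^2\theta}=\frac1{16}.
\]
Its signs agree with $x$ in at least a $15/16$ fraction of positions. For uniformly random $x$ and $a$, the learner can thus guess $x_a$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$.

Let $T$ be the total evolution time, so that every run makes at most $Q=\lfloor T/\tau\rfloor$ queries. Purify the learner, keep the chosen durations in a control register, and pad shorter runs with queries of duration zero. Write $\ket{\psi_x}$ for the current state, and $x^a$ for $x$ with coordinate $a$ flipped. Consider
\[
\Phi=\E_x\sum_{a=1}^m\re\braket{\psi_x}{\psi_{x^a}} .
\]
Initially $\Phi=m$. At the end, the guessing probability and Helstrom's bound give
\[
\E_{x,a}\sqrt{1-|\braket{\psi_x}{\psi_{x^a}}|^2}\ge\tfrac14 .
\]
By Jensen's inequality, the final value of $\Phi$ is at most $m\sqrt{15/16}\le31m/32$.

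Gates do not change $\Phi$. To bound the effect of a query, let $\Pi_a$ project onto block $a$. The Hamiltonians $H_x$ and $H_{x^a}$ agree outside this block, and inside it they are conjugate under $e^{\pm i\theta\sigma_2}$. For every $t$, the operator $e^{iH_xt}e^{-iH_{x^a}t}-\id$ is therefore supported on block $a$ and has norm at most $2\norm{e^{i\theta\sigma_2}-\id}\le2\theta$. The same holds when $t$ is controlled by a register. One query thus changes $\Phi$ by at most
\[
2\theta\,\E_x\sum_a\norm{\Pi_a\psi_x}\norm{\Pi_a\psi_{x^a}}
\le\theta\sum_a\E_x\big(\norm{\Pi_a\psi_x}^2+\norm{\Pi_a\psi_{x^a}}^2\big)=2\theta,
\]
where we used that $x^a$ is uniformly distributed for each fixed $a$. Hence $Q\ge m/(64\theta)$. Since $\theta\le2\pi\varepsilon\sqrt m/\Lambda$, we conclude that
\[
T\ge Q\tau\ge\frac{\sqrt m\,\Lambda\tau}{128\pi\varepsilon}.\qedhere
\]
\end{proof}

\appendix
\section{Additional Proofs}\label{app:proofs}

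\subsection{Proof of Lemma~\ref{lem:diff}}

Let $p$ be the polynomial of degree at most $2J$ that interpolates $f$ at the points $jh$ with $|j|\le J$. Differentiating the Lagrange formula gives $p'(0)=h^{-1}\sum_{j=1}^Jc_j(f(jh)-f(-jh))$. For $|t|\le Jh$, the interpolation remainder satisfies
\[
|f(t)-p(t)|\le\frac{\max_{|v|\le Jh}|f^{(2J+1)}(v)|}{(2J+1)!}\prod_{j=-J}^J|t-jh| .
\]
Divide by $|t|$ and let $t\to0$, so that the product is replaced by $h^{2J}(J!)^2$. The error bound follows from $(2J+1)\binom{2J}{J}\ge4^J$. Finally, $|c_j|=\binom{2J}{J+j}\big/\big(j\binom{2J}{J}\big)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}

We first describe one trial. Choose $k$ such that $2^k$ is a sufficiently large constant multiple of $\theta^{-2}\log(2n/\theta)$, and draw a uniformly random linear map $\Gamma:\mathbb F_2^k\to\mathbb F_2^{2n}$. Define the bucket $w(A)\in\mathbb F_2^k$ by $w(A)\cdot z=\langle A,\Gamma z\rangle$ for all $z$. Two distinct labels share a bucket with probability $2^{-k}$.

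Let $C_0=0$, and let $C_1,\dots,C_{2n}$ be the standard basis of $\mathbb F_2^{2n}$. For every $i$ and $z$, query at $\Gamma z+C_i$ and call the answer $y_i(z)$. Use fast Walsh--Hadamard transforms to compute
\[
Y_i(w)=2^{-k}\sum_z(-1)^{w\cdot z}y_i(z).
\]
Orthogonality of characters gives
\[
\E[Y_i(w)\mid\Gamma]=\sum_{A:\,w(A)=w}(-1)^{\langle A,C_i\rangle}a(A).
\]
By Hoeffding's inequality and a union bound, all $Y_i(w)$ are within $\theta/4$ of these means, except with probability at most $2(2n+1)2^k\exp(-2^k\theta^2/32)\le1/4$. In that case, at most $4/\theta$ buckets satisfy $|Y_0(w)|\ge\theta/2$, because $\sum_A|a(A)|\le1$. Discard the trial if there are more. Otherwise, for each such bucket, output the unique label $A$ for which $(-1)^{\langle A,C_i\rangle}$ is the sign of $Y_i(w)Y_0(w)$ for all $i\ge1$, breaking ties arbitrarily.

Fix $A$ with $|a(A)|\ge\theta$. The expected sum of $|a(B)|$ over the other labels $B$ in its bucket is at most $2^{-k}$. By Markov's inequality, this sum exceeds $\theta/4$ with probability at most $1/4$. Hence, with probability at least $1/2$, the trial is kept and
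\[
\big|Y_i(w(A))-(-1)^{\langle A,C_i\rangle}a(A)\big|\le\theta/2\qquad\text{for all }i .
\]
The trial then outputs $A$. There are at most $1/\theta$ such labels, so $\lceil\log_2(1/(\theta\delta))\rceil$ independent trials find all of them with probability at least $1-\delta$. Each trial uses $(2n+1)2^k$ queries and $\Oh(n(n+k)2^k)$ operations. \qed

\end{document}
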